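# Finite-Precision ADMM Decoding of Regular LDPC Codes with Near-LP Error Rates in Linear Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—We prove that ADMM-based LP decoding needs only three output levels from its check polytope projection. The resulting decoder uses integer arithmetic, and any word it returns is an ML codeword for its input. Consider any regular LDPC code of positive design rate, or any lift of a protograph satisfying a strict Hall condition. On the AWGN channel, the frame error rate of the decoder at every noise level $\sigma$ is at most that of exact LP decoding at $\sigma/(1-\epsilon)$. For fixed degrees or protograph and bounded $\sigma$, its mean total work is $O(n/\epsilon^2)$. A similar bound holds on the BSC. For almost all regular codes of positive design rate and column weight at least three, the inputs and registers can also be saturated at levels independent of $n$. This finite-state decoder has exponentially small frame error rate on both channels at any fixed gap below the LP threshold. The main tool is a bound on the Euclidean norm of LP dual witnesses that requires neither expansion nor girth.**

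## I. Introduction

Barman *et al.* [1] turned the linear programming (LP) decoder of [2] into a message-passing algorithm by applying the alternating direction method of multipliers (ADMM). Zhang and Siegel [3] accelerated its most expensive step, projection onto a check polytope, by means of a cut search. The goal of this line of work is to obtain the low error floor of LP decoding at the cost of an ordinary iterative decoder.

The published guarantees fall short of that goal in two ways. First, the linear-time bounds for ADMM [1] and for coordinate ascent [4], [5] approximate the LP objective to within $\delta n$, which does not by itself determine the codeword. Guarantees of exact recovery use stronger hypotheses than LP success, such as expansion with a small fraction of errors [5] or local optimality [6], [7].

Second, the analysis of ADMM decoding assumes exact arithmetic, whereas limited precision is a known cause of error floors in other iterative decoders [8]. Fixed-point ADMM [9], approximate projections [10], and skipped projections [11] work well in simulations. We know of no bound on their frame error rate (FER).

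This paper addresses both points. We replace the projection with a rule that takes values in $\{0,\frac12,1\}$, and we update only the nodes that have not settled. We prove three results.

1. On every regular code of positive design rate, the decoder finds any codeword that is LP-optimal with a margin, using linear total work (Theorem 5). The same holds for lifts of a protograph in which every nonempty set of checks has more neighbors than members.
2. On each such code, its FER is bounded by that of LP decoding on a slightly worse channel, with an extra constant factor on the BSC (Theorem 6). This holds at all block lengths and all error rates.
3. For almost all $(d_v,d_c)$-regular codes with $3\le d_v<d_c$, a constant number of bits per node gives exponentially small FER at a fixed gap below the LP threshold (Theorem 9). On the AWGN channel this decay is faster than that of LP decoding with unclipped inputs.

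Section II sets up LP decoding and ADMM. Section III gives the decoder and bounds its work. Section IV derives the error rates, and Section V states what remains open.

## II. LP Decoding and ADMM

### A. LP Relaxation and Dual Witnesses

A Tanner graph has $n$ variables, indexed by $i$, and checks indexed by $j$. Its edge set is $E$. The edges at $i$ and $j$ form sets $E_i$ and $E_j$, of sizes $d_i\ge1$ and $d_j\ge2$. Put $D=\max_i d_i$.

For $\mathbf z\in\mathbb R^E$, let $\mathbf z_j$ be the restriction to $E_j$. The map $\mathbf T$ copies $x_i$ to every edge of $E_i$, and $\mathbf T_j\mathbf x=(\mathbf T\mathbf x)_j$. We write $a^+=\max(a,0)$ and $a^-=(-a)^+$. These operations, inequalities, and addition of scalars apply to vectors coordinatewise. Unmarked norms are Euclidean.

The check polytope $\mathcal P_d$ has the even-weight vectors of $\{0,1\}^d$ as its vertices. Given log-likelihood ratios $\boldsymbol\gamma$, the LP decoder minimizes $\boldsymbol\gamma^T\mathbf x$ over
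$$\mathcal P=\{\mathbf x:\mathbf T_j\mathbf x\in\mathcal P_{d_j}\text{ for all }j\}.$$

When a codeword $\mathbf c$ is under discussion, we put $s_i=(-1)^{c_i}$ and $\bar\gamma_i=s_i\gamma_i$, and use the bar in the same way for other vectors.

*Definition 1:* The codeword $\mathbf c$ has *margin* $\delta\ge0$ for $\boldsymbol\gamma$ if
$$\boldsymbol\gamma^T(\mathbf x-\mathbf c)\ge\delta\|\mathbf x-\mathbf c\|_1\quad\text{for all }\mathbf x\in\mathcal P.$$
A *witness* is a vector $\mathbf t\in\mathbb R^E$ with $t_e+t_{e'}\ge0$ for any two distinct edges at the same check. Its *load* $\partial\mathbf t\in\mathbb R^n$ is given by $(\partial\mathbf t)_i=\sum_{e\in E_i}t_e$.

Witnesses form a convex cone that is closed under increasing entries. The following duality is essentially that of [12], [13].

*Proposition 1:* The codeword $\mathbf c$ has margin $\delta$ if and only if some witness has load $\bar{\boldsymbol\gamma}-\delta$.

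*Proof:* The map $\mathbf x\mapsto|\mathbf x-\mathbf c|$ carries $\mathcal P$ onto itself. Hence margin $\delta$ means that $(\bar{\boldsymbol\gamma}-\delta)^T\mathbf x\ge0$ whenever every $\mathbf T_j\mathbf x$ lies in the cone generated by $\mathcal P_{d_j}$. That cone is generated by the binary vectors of weight two. The claim follows from Farkas' lemma. ∎

### B. ADMM Iteration

With $\Pi$ denoting Euclidean projection onto the check polytope, the decoder in [3] alternates the updates
$$x_i\leftarrow\frac1{d_i}\Big(\sum_{e\in E_i}(z_e-y_e)-\frac{\gamma_i}{\rho}\Big)$$
and
$$\mathbf w\leftarrow\mathbf T\mathbf x+\mathbf y,\qquad \mathbf z_j\leftarrow\Pi(\mathbf w_j),\qquad \mathbf y\leftarrow\mathbf w-\mathbf z.$$
Only $\boldsymbol\gamma/\rho$ matters, so we set $\rho=1$ and scale the input instead.

Let $\mathbf Q$ be the orthogonal projection of $\mathbb R^E$ that averages over each $E_i$, and let $\mathbf Q^\perp$ be its complement. Put $g_e=\gamma_i/d_i$ for $e\in E_i$. The variable update reads $\mathbf T\mathbf x=\mathbf Q(\mathbf z-\mathbf y)-\mathbf g$. In terms of $\mathbf u^{k+1}=\mathbf Q^\perp\mathbf y^k$, the iteration becomes
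$$\mathbf w^k=\mathbf u^k+\mathbf Q\mathbf z^{k-1}-\mathbf g,\qquad \mathbf z_j^k=\Pi(\mathbf w_j^k),\qquad \mathbf u^{k+1}=\mathbf u^k-\mathbf Q^\perp\mathbf z^k. \tag{1}$$
We start from $\mathbf u^1=\mathbf 0$ and $z^0_e=\frac12$. Then $\mathbf Q\mathbf u^k=\mathbf 0$ for all $k$.

## III. ADMM with a Ternary Projection

### A. Projection by Two Cut Searches

To maximize $\mathbf a^T\mathbf v$ over even-weight binary vectors, set $v_i=1$ exactly where $a_i>0$. If the weight is odd, flip a coordinate with the smallest $|a_i|$. Call the result $\mathrm{Even}(\mathbf a)$, with ties broken by a fixed rule. This is Wagner's rule. It is also the selection step of the cut search [3, Algorithm 2] with the parity reversed.

---
**Algorithm 1** Ternary projection

**Input:** $\mathbf w\in\mathbb R^d$.

1. $\mathbf v\leftarrow\mathrm{Even}(\mathbf w-\frac12)$.
2. $\mathbf v'\leftarrow\mathrm{Even}(\mathbf w-\mathbf v)$.
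3. **return** $\mathbf z=(\mathbf v+\mathbf v')/2$.
---

The algorithm takes $O(d)$ operations, and $\mathbf z\in\mathcal P_d\cap\{0,\frac12,1\}^d$. Approximation by one or two vertices has been used heuristically before [14], [10]. The analysis depends on the following two properties.

*Proposition 2:* Let $\mathbf z$ be the output of Algorithm 1.

(a) Every vertex $\mathbf c$ of $\mathcal P_d$ satisfies $(\mathbf z-\mathbf c)^T(\mathbf w-\mathbf z)\ge-\frac12\|\mathbf z-\mathbf c\|_1$.

(b) If $\mathbf z$ is binary, then $(\mathbf w-\mathbf z)^T(\mathbf x-\mathbf z)\le0$ for all $\mathbf x\in\mathcal P_d$.

*Proof:* The choices of $\mathbf v$ and $\mathbf v'$ give
$$(\mathbf v-\mathbf c)^T(\mathbf w-\mathbf z)\ge(\mathbf v-\mathbf c)^T(\tfrac12-\mathbf z)\ge-\tfrac12\|\mathbf v-\mathbf c\|_1,$$
$$(\mathbf v'-\mathbf c)^T(\mathbf w-\mathbf z)\ge(\mathbf v'-\mathbf c)^T(\mathbf v-\mathbf z)\ge-\tfrac12\|\mathbf v'-\mathbf c\|_1.$$
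The $\ell_1$ distance to $\mathbf c$ is affine on the unit cube, so averaging proves (a). If $\mathbf z$ is binary, then $\mathbf z=\mathbf v=\mathbf v'$, and (b) is the defining property of $\mathbf v'$. ∎

### B. The Decoder

Algorithm 2 runs (1) with Algorithm 1 in place of $\Pi$. It has a saturation level $M\ge1$, which may be infinite.

---
**Algorithm 2** Finite-precision ADMM decoder

1. **Initialization:** Set $z_e=\frac12$ and $u_e=0$ on all edges. Let $\mathcal A$ contain all variables.
2. **Variable update:** For each $i\in\mathcal A$, let $m$ be the mean of $\mathbf z$ on $E_i$, and do the following.
   - Set $u_e\leftarrow u_e-z_e+m$ for $e\in E_i$.
   - While $\max_{E_i}u_e-\min_{E_i}u_e>M$, transfer one unit from a largest entry to a smallest entry.
   - Set $w_e\leftarrow u_e+m-\gamma_i/d_i$ for $e\in E_i$.
3. **Check update:** For each check $j$ adjacent to $\mathcal A$, compute $\mathbf z_j$ from $\mathbf w_j$ by Algorithm 1.
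4. **Stopping criterion:** A variable is *settled* if its edge values $z_e$, both before and after Step 3, all equal one bit. Let $\mathcal A$ be the set of unsettled variables. If $\mathcal A$ is empty, output the settled bits. Otherwise go to Step 2.
---

Step 2 would change nothing at a settled variable, and Step 3 would change nothing at a check whose input is unchanged. Skipping these updates therefore does not alter the iterates.

An execution of Step 2 at one variable is called an *activation*. Step 4 need only inspect neighbors of the checks just updated. For bounded degrees and fixed $M$, the total number of operations is thus proportional to the number of activations. The saturation loop terminates because each transfer lowers $\sum_{E_i}u_e^2$ on a fixed grid.

If $\boldsymbol\gamma$ is an integer vector, all numbers on $E_i$ are multiples of $1/(2d_i)$. After a common rescaling, the algorithm runs on integers without rounding error. Each $|u_e|$ is at most $M$. When $M=\infty$, it is at most the number of activations.

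*Theorem 3:* On any Tanner graph, every output of Algorithm 2 is a codeword that minimizes $\boldsymbol\gamma^T\mathbf x$ over $\mathcal P$.

Moreover, let $\mathbf c$ be a codeword, let $\mathbf t$ be a witness with load $\bar{\boldsymbol\gamma}-D$, and suppose that $M\ge2\|\mathbf t\|_\infty+1$. Then the algorithm outputs $\mathbf c$ after at most
$$2n+|E|+4\|\mathbf t\|^2$$
activations.

*Proof:* Suppose the algorithm outputs $\hat{\mathbf x}$ in iteration $k$. Then $\mathbf z^k=\mathbf z^{k-1}=\mathbf T\hat{\mathbf x}$, so $\hat{\mathbf x}$ is a codeword and $\mathbf w^k-\mathbf z^k=\mathbf u^k-\mathbf g$. Transfers preserve $\mathbf Q\mathbf u^k=\mathbf0$. For $\mathbf x\in\mathcal P$, Proposition 2(b) therefore gives
$$\boldsymbol\gamma^T(\mathbf x-\hat{\mathbf x})=(\mathbf g-\mathbf u^k)^T(\mathbf T\mathbf x-\mathbf z^k)\ge0.$$

For the second claim, define
$$y_e^*=-s_i(t_e+D/d_i)\quad(e\in E_i),\qquad \mathbf u^*=\mathbf Q^\perp\mathbf y^*.$$
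The load condition gives $\mathbf Q\mathbf y^*=-\mathbf g$. Also $\|\mathbf u^*\|\le\|\mathbf t\|$, and two entries of $\mathbf u^*$ at one variable differ by at most $M-1$. Consider the potential
$$V_k=\|\mathbf w^k-\mathbf T\mathbf c-\mathbf y^*\|^2=\|\mathbf u^k-\mathbf u^*\|^2+\|\mathbf Q\mathbf z^{k-1}-\mathbf T\mathbf c\|^2.$$
Initially $V_1\le\|\mathbf t\|^2+|E|/4$.

Put $\mathbf p=\mathbf z^k-\mathbf T\mathbf c$ and $\mathbf q=\mathbf w^k-\mathbf z^k-\mathbf y^*$, so that $V_k=\|\mathbf p+\mathbf q\|^2$. We have $s_ip_e=|p_e|$ and $|\mathbf p_j|\in\mathcal P_{d_j}$. Every even set splits into pairs, so $\mathbf t_j^T|\mathbf p_j|\ge0$. It follows that $-\mathbf p^T\mathbf y^*\ge\|\mathbf p\|_1$. Together with Proposition 2(a), this gives
$$\mathbf p^T\mathbf q\ge\tfrac12\|\mathbf p\|_1.$$

Before saturation, $\mathbf u^{k+1}-\mathbf u^*=\mathbf Q^\perp\mathbf q$. A transfer from $e$ to $e'$ occurs only when $(u_e-u_e^*)-(u_{e'}-u_{e'}^*)>1$, and it then decreases $\|\mathbf u-\mathbf u^*\|^2$. Hence
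$$V_{k+1}\le\|\mathbf Q^\perp\mathbf q\|^2+\|\mathbf Q\mathbf p\|^2\le V_k-2\mathbf p^T\mathbf q\le V_k-\|\mathbf z^k-\mathbf T\mathbf c\|_1. \tag{2}$$

Each wrong edge value contributes at least $\frac12$ to the last norm. There are therefore at most $2V_1$ pairs $(k,e)$ with $k\ge1$ and $z_e^k\ne(\mathbf T\mathbf c)_e$.

A variable that is unsettled after iteration $k\ge2$ has a wrong edge in iteration $k$ or $k-1$. Counting $2n$ activations for the first two iterations, the total is at most $2n+4V_1$. In particular, the algorithm stops. Its output is $\mathbf c$, since Proposition 1 shows that $\mathbf c$ is the unique LP optimum. ∎

The potential above is the usual one for ADMM [15], and the use of a margin to count mistakes follows the perceptron convergence theorem [16]. Inequality (2) also holds for the exact projection. The coarse grid is what converts it into a bound on the number of updates.

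### C. The Size of a Witness

It remains to bound $\|\mathbf t\|$. Single entries may have to grow as a power of $n$, even for regular codes on the BSC [13]. Nevertheless, the Euclidean norm is controlled by the load.

*Definition 2:* A protograph satisfies the *strict Hall condition* if every nonempty set $S$ of its checks has more than $|S|$ neighboring variables. Parallel edges are allowed in the protograph.

Equivalently, every nonempty set of protograph checks, together with its neighbors, has positive design rate.

*Theorem 4:* Consider the inequality
$$\|\mathbf t\|\le K\|(\partial\mathbf t)^+\|\quad\text{for every witness }\mathbf t. \tag{3}$$

(a) It holds on every $(d_v,d_c)$-regular graph with $d_v<d_c$, with
$$K=\frac{\sqrt{d_c}}{\sqrt{d_c-1}-\sqrt{d_v-1}}.$$

(b) It holds with a single $K$ on all lifts of a protograph if and only if the protograph satisfies the strict Hall condition.

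*Proof:* Suppose first that there are numbers $f_e\in(0,1)$ and $\mu_j,\nu_i>0$ such that
$$\sum_{e\in E_j}f_e=1,\qquad F_i:=\sum_{e\in E_i}f_e<1,\qquad f_e(1-f_e)=\frac1{\mu_j\nu_i}\ \text{ for }e=(i,j). \tag{4}$$
Define
$$a_e=\mu_jf_e,\qquad b_e=\mu_j(1-f_e)=\frac1{\nu_if_e},\qquad \theta=\max_{e=(i,j)}\frac{F_i-f_e}{1-f_e}<1.$$
Let $X^2=\sum_ea_e(t_e^+)^2$ and $Y^2=\sum_eb_e(t_e^-)^2$. Let $X_i^2$ and $Y_i^2$ be the same sums over $E_i$.

At a check, at most one entry $t_{e_0}$ is negative, and all others are then at least $|t_{e_0}|$. Since $\sum_{e\in E_j\setminus e_0}a_e=b_{e_0}$, we get $Y\le X$.

At a variable with a positive entry, let $e_0$ maximize $a_e$ among the positive entries. By Cauchy–Schwarz,
$$X_i\le\sqrt{a_{e_0}}\sum_{e\in E_i}t_e^+\le\sqrt{a_{e_0}}\,(\partial\mathbf t)_i^++\Big(a_{e_0}\sum_{e\in E_i\setminus e_0}\frac1{b_e}\Big)^{1/2}Y_i.$$
The expression in large parentheses equals $(F_i-f_{e_0})/(1-f_{e_0})\le\theta$. The triangle inequality now gives
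$$X\le\sqrt{a_{\max}}\,\|(\partial\mathbf t)^+\|+\sqrt\theta\,Y.$$
Since $Y\le X$, inequality (3) holds with
$$K=\frac{\sqrt{a_{\max}(1/a_{\min}+1/b_{\min})}}{1-\sqrt\theta}.$$
For (a), take $f_e=1/d_c$, $\mu_j=d_c$, and $\nu_i=d_c/(d_c-1)$.

For sufficiency in (b), it is enough to solve (4) on the protograph, because a solution can be copied to every lift. By Hall's theorem, for each variable there is a matching that covers all checks and avoids that variable. Average these matchings, and mix in a small proportion of the vector $f_e=1/d_j$. This gives a positive vector with check sums $1$ and variable sums $F_i<1$.

Among nonnegative vectors with the same sums, maximize
$$\sum_e\big[-f_e\ln f_e+(1-f_e)\ln(1-f_e)\big],$$
the entropy that appears in the Bethe permanent [17]. All $f_e$ are bounded away from $1$. The summand has derivative $+\infty$ at $0$, so the maximizer is positive. Its Lagrange conditions express $\ln(f_e(1-f_e))$ as a check term plus a variable term. This proves (4).

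For necessity, define on the protograph $a_e^{(0)}=1$ and, for $e=(i,j)$,
$$b_e^{(\ell)}=\sum_{e'\in E_j\setminus e}a_{e'}^{(\ell)},\qquad a_e^{(\ell+1)}=\Big(1+\sum_{e'\in E_i\setminus e}1/b_{e'}^{(\ell)}\Big)^{-1}.$$
We claim that a lift of sufficiently large girth has a witness with value $1$ on a copy of $e$ and with $\|\partial\mathbf t\|^2=a_e^{(\ell)}$.

For $\ell=0$, set all other entries to zero. For depth $\ell+1$, put $-a_e^{(\ell+1)}/b_{e'}^{(\ell)}$ on each other edge $e'$ at $i$. Put the opposite value on the remaining edges of the check of $e'$, and continue from those edges with scaled copies of the depth-$\ell$ construction. The load at $i$ is $a_e^{(\ell+1)}$, and the squared loads add up to $a_e^{(\ell+1)}$, as claimed.

Lifts of arbitrarily large girth exist. If (3) holds on all of them, the nonincreasing sequences $a_e^{(\ell)}$ and $b_e^{(\ell)}$ have positive limits $a_e$ and $b_e$. The numbers
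$$f_e=\frac{a_e}{a_e+b_e}=\frac{1/b_e}{1+\sum_{e'\in E_i}1/b_{e'}}$$
then sum to $1$ at each check and to less than $1$ at each variable. Summing over the edges at a set of checks gives the strict Hall condition. ∎

Call a Tanner graph *admissible* if it is regular with $d_v<d_c$, or if it is a lift of a protograph satisfying the strict Hall condition. Implied constants below may depend on the degrees or on the protograph.

*Theorem 5:* Let the graph be admissible and let $M=\infty$. If $\mathbf c$ has margin $D$ for $\boldsymbol\gamma$, then Algorithm 2 outputs $\mathbf c$ within
$$N(\boldsymbol\gamma)=2n+|E|+4K^2\|\boldsymbol\gamma\|^2$$
activations.

*Proof:* Proposition 1 supplies a witness with load $\bar{\boldsymbol\gamma}-D$. By Theorem 4 its norm is at most $K\|\boldsymbol\gamma\|$. Apply Theorem 3. ∎

For example, $N(\boldsymbol\gamma)\le5n+36\|\boldsymbol\gamma\|^2$ on every $(3,6)$-regular graph.

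## IV. Error-Rate Results

All bits of a codeword $\mathbf c$ are transmitted. On the AWGN channel the received values are $r_i=s_i(1+\sigma\xi_i)$, where the $\xi_i$ are independent standard normal variables. On the BSC, $r_i=-s_i$ with probability $p$, and otherwise $r_i=s_i$.

Let $P_{\rm LP}(\sigma)$ or $P_{\rm LP}(p)$ be the probability that $\mathbf c$ is not the unique LP optimum for the unquantized input $\mathbf r$. This probability does not depend on $\mathbf c$. Fix $\epsilon\in(0,1)$ and put
$$\Lambda=\lceil2(D+1)/\epsilon\rceil.$$

### A. Decoding Without Saturation

*Theorem 6:* On an admissible graph, run Algorithm 2 with $M=\infty$ and with $\gamma_i$ equal to an integer nearest to $\Lambda r_i$. Declare failure if more than $N(\boldsymbol\gamma)$ activations are needed.

(a) On the AWGN channel, for every $\sigma>0$,
$$\mathrm{FER}(\sigma)\le P_{\rm LP}\Big(\frac{\sigma}{1-\epsilon}\Big).$$
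The expected number of operations is $O((1+\sigma^2)n/\epsilon^2)$.

(b) On the BSC, whenever $p+\epsilon<\frac12$,
$$\mathrm{FER}(p)\le\frac2\epsilon P_{\rm LP}(p+\epsilon).$$
The number of operations is always $O(n/\epsilon^2)$.

(c) If LP decoding corrects every pattern of at most $t_0\le n$ bit flips, then this decoder corrects every pattern of at most $t_0-\lceil\epsilon n\rceil$ bit flips.

*Proof:* The operation counts follow from the formula for $N(\boldsymbol\gamma)$.

For (a), the vector $(\mathbf r-\epsilon\mathbf s)/(1-\epsilon)$ is a channel output at noise level $\sigma/(1-\epsilon)$. If LP decoding succeeds on it, then $\mathbf c$ has margin $\epsilon$ for $\mathbf r$. It therefore has margin $\Lambda\epsilon-\frac12\ge D$ for $\boldsymbol\gamma$, and Theorem 5 applies.

For (b), we use the exchange of crossover probability for margin introduced in [13]. Margin $\epsilon/2$ for $\mathbf r$ is enough for Theorem 5. Suppose that it fails, and fix an $\mathbf x\in\mathcal P$ that violates it. Give position $i$ the weight $|x_i-c_i|/\|\mathbf x-\mathbf c\|_1$. The total weight $W$ of the correctly received positions satisfies $2W<1+\epsilon/2$.

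Now flip each correct position independently with probability $\epsilon/(1-p)$. Overall, this produces a BSC with crossover probability $p+\epsilon$. The remaining correct weight $W'$ satisfies
$$\mathbb E[2W'\mid\mathbf r]\le(1-\epsilon)(1+\epsilon/2)\le1-\epsilon/2.$$
LP success on the new word requires $2W'>1$. By Markov's inequality, LP decoding fails with conditional probability at least $\epsilon/2$. This proves (b).

For (c), repeat the argument with a uniformly chosen set of $\lceil\epsilon n\rceil$ correct positions. Each is flipped with probability at least $\epsilon$. A failure of the margin would thus give an LP failure with at most $t_0$ errors. ∎

### B. Decoding with Saturation

For the rest of the paper, fix $3\le d_v<d_c$. A property holds for *almost all* graphs if the fraction of $(d_v,d_c)$-regular Tanner graphs having it tends to $1$ as $n\to\infty$.

To use a finite $M$, we need witnesses with bounded entries. We obtain them by truncating a witness and repairing the damage. Bazzi and Audah [18] used a strategy of this kind to study redundant checks, with a repair derived from strong expansion. The repair below uses sparsity of small subgraphs and works down to $d_v=3$.

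*Proposition 7:* There is a constant $C=C(d_v,d_c)$ with the following property. Fix $\Gamma\ge1$ and put $\beta=e^{-C\Gamma}$. In almost all graphs, every set $S$ of at most $4\beta n$ variables has a witness $\boldsymbol\tau$ with
$$\|\boldsymbol\tau\|_\infty\le2,\qquad \partial\boldsymbol\tau\le\frac1{2\Gamma}-\mathbf 1_S.$$

*Proof:* Put $\zeta=1/(6d_v\Gamma)$, $C_0=2^{d_c+3}d_c^2$, and $\alpha=(2C_0)^{-1/\zeta}$. In the configuration model, the probability that some $k\le\alpha n$ nodes span more than $(1+\zeta)k$ edges is at most
$$\binom{2n}{k}2^{d_ck}\Big(\frac{d_ck}{n}\Big)^{(1+\zeta)k}\le\big(C_0(k/n)^\zeta\big)^k.$$
Here we choose the nodes, choose sockets at their variables, and require those sockets to be joined to their checks. Each term is at most $2^{-k}$ and tends to $0$, so the sum over $k$ tends to $0$. The graph is simple with probability bounded away from $0$. Thus almost all graphs contain no such set of nodes. Fix one of these graphs.

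We may assume that $S$ is nonempty. Let $R=\lceil\log_2(8d_v\Gamma)\rceil$, and let $h_i$ be half the distance from variable $i$ to $S$. Put $\pi_i=2^{-h_i}$ if $h_i<R$, and $\pi_i=0$ otherwise.

Let $G'$ consist of the edges at variables with $h_i<R$, together with their endpoints. It has at most $4\beta n(1+d_v)(d_vd_c)^R$ nodes. For a suitable $C$ independent of $\Gamma$, this is at most $\alpha n$.

Every set of $k$ edges of $G'$ therefore touches at least $k/(1+\zeta)$ nodes. By the fractional form of Hall's theorem, one unit per edge can be divided between its endpoints so that no node receives more than $1+\zeta$. Let $m_e$ be the share given to the check, with $m_e=0$ outside $G'$. Then
$$\sum_{e\in E_j}m_e\le1+\zeta\ \text{ for all }j,\qquad \sum_{e\in E_i}m_e\ge d_v-1-\zeta\ \text{ if }h_i<R.$$

For $e=(i,j)$, define
$$\tau_e=-m_e\pi_i+\sum_{e'=(i',j)\ne e}m_{e'}\pi_{i'}.$$
The negative terms cancel in the sum of any two entries at a check, so $\boldsymbol\tau$ is a witness. Also $|\tau_e|\le2$. There are three cases for the load.

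- If $i\in S$, then $\tau_e\le1+\zeta-2m_e$. Hence $(\partial\boldsymbol\tau)_i\le2-d_v+(d_v+2)\zeta\le-1+1/(2\Gamma)$.
- If $0<h_i<R$, then $\pi_{i'}\le2\pi_i$, so $\tau_e\le\pi_i(2+2\zeta-3m_e)$. Hence $(\partial\boldsymbol\tau)_i\le\pi_i\big(3-d_v+(2d_v+3)\zeta\big)\le1/(2\Gamma)$.
- If $h_i\ge R$, then $\pi_{i'}\le2^{1-R}$. Hence $(\partial\boldsymbol\tau)_i\le d_v2^{2-R}\le1/(2\Gamma)$. ∎

For $\mathbf b\in\mathbb R^n$, the *deficit* of a witness $\mathbf t$ is $\|(\partial\mathbf t-\mathbf b)^+\|_1$. Let $\phi(\mathbf b)$ be the smallest deficit. Directly from this definition, $\phi$ is convex, nonincreasing, positively homogeneous, and $1$-Lipschitz in the $\ell_1$ norm. By Proposition 1, $\phi(\bar{\mathbf r})=0$ whenever LP decoding succeeds on $\mathbf r$.

*Proposition 8:* Let $\Gamma$, $\beta$, and the graph be as in Proposition 7. There is a finite $M=M(d_v,d_c,\Gamma)$ such that, whenever $\|\mathbf b\|_\infty\le\Gamma$ and $\phi(\mathbf b)\le\beta n$, some witness $\mathbf t$ satisfies
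$$\partial\mathbf t=\mathbf b+1,\qquad 2\|\mathbf t\|_\infty+1\le M.$$

*Proof:* Following [19], call a witness a *hyperflow* if each check $j$ has a value $P_j\ge0$, with $-P_j$ on one edge and $P_j$ on the others. Every witness dominates a hyperflow, obtained by taking $P_j$ to be the negative part of its smallest entry at $j$. Thus some hyperflow has deficit at most $\beta n$.

Any hyperflow can be *pruned*: its values can be lowered, without increasing the deficit, until $\partial\mathbf t\le\mathbf b^+$. To see this, minimize $\sum_jP_j$ over all lowerings that do not increase the deficit. If $(\partial\mathbf t)_i>b_i^+$, then some edge $(i,j)$ is positive. A small decrease in $P_j$ lowers the deficit at $i$ by the same amount. It raises the deficit only at the variable on the negative edge of $j$, and by no more than that amount. This contradicts minimality.

Prune our hyperflow. Theorem 4 then gives $\sum_jP_j^2\le K^2\Gamma^2n$. Cap every value at $M_0=K^2\Gamma^2/\beta$. The deficit increases by at most
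$$\sum_j(P_j-M_0)^+\le\frac1{M_0}\sum_jP_j^2\le\beta n.$$

Prune again, and call the result $\mathbf t'$. Its deficit is at most $2\beta n$, and $\partial\mathbf t'-\mathbf b\le\Gamma$. The set $S=\{i:(\partial\mathbf t')_i>b_i+\frac12\}$ has at most $4\beta n$ elements. With $\boldsymbol\tau$ from Proposition 7,
$$\partial(\mathbf t'+\Gamma\boldsymbol\tau)\le\big(\mathbf b+\tfrac12+\Gamma\mathbf 1_S\big)+\big(\tfrac12-\Gamma\mathbf 1_S\big)=\mathbf b+1.$$
The entries of this witness are at most $M_0+2\Gamma$ in magnitude. Raising one entry at each variable, by at most $\Gamma+1+d_v(M_0+2\Gamma)$, gives equality. ∎

*Theorem 9:* Fix $3\le d_v<d_c$, $\epsilon\in(0,1)$, and $\sigma_0>0$. There are finite constants $L,M,\kappa>0$, independent of $n$, such that the following holds for almost all $(d_v,d_c)$-regular graphs.

Form $\gamma_i$ by clipping $r_i$ to $[-L,L]$, multiplying by $\Lambda$, and rounding to an integer. Run Algorithm 2 with saturation level $M$ for at most $2n+(M^2+1)|E|$ activations.

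(a) On the AWGN channel, if $P_{\rm LP}(\sigma_0)\le\frac12$, then
$$\mathrm{FER}(\sigma)\le2e^{-\kappa n/\sigma^2}\quad\text{for all }\sigma\le(1-\epsilon)\sigma_0.$$

(b) On the BSC, if $P_{\rm LP}(p_0)\le\frac12$ for some $p_0<\frac12$, then
$$\mathrm{FER}(p)\le e^{-\kappa n}\quad\text{for all }p\le p_0-\epsilon.$$

(c) Every pattern of at most $\kappa n$ bit flips is corrected.

*Proof:* Put $\Gamma=\Lambda L+D+2$ and $\beta=e^{-C\Gamma}$. Choose $L\ge1$ so that
$$\mathbb E(1+\sigma_0\xi_1-L)^+\le\frac{\beta}{4\Lambda}. \tag{5}$$
This is possible because the left side has Gaussian decay in $L$, while the right side decays only exponentially. Take $M$ from Proposition 8, and let $\kappa=\beta^2/(32\Lambda^2)$.

Let $\mathbf b=\bar{\boldsymbol\gamma}-D-1$, so that $\|\mathbf b\|_\infty\le\Gamma$. By Proposition 8 and Theorem 3, the decoder succeeds within its limit whenever $\phi(\mathbf b)\le\beta n$. Since $\Lambda\epsilon\ge D+\frac32$, we have $\mathbf b\ge\Lambda(\min(\bar{\mathbf r},L)-\epsilon)$. It is therefore enough that
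$$U+U'\le\frac{\beta n}{\Lambda},\qquad\text{where } U=\phi(\bar{\mathbf r}-\epsilon),\quad U'=\|(\bar{\mathbf r}-L)^+\|_1. \tag{6}$$

For (a), both $U$ and $U'$ are $\sigma\sqrt n$-Lipschitz functions of $\boldsymbol\xi$. By Gaussian concentration [20], such a function exceeds its mean, or a median, by more than $a$ with probability at most $e^{-a^2/(2\sigma^2n)}$.

Since $\bar{\mathbf r}-\epsilon\ge(\sigma/\sigma_0)(1+\sigma_0\boldsymbol\xi)$, the hypothesis shows that $0$ is a median of $U$. By (5), $\mathbb EU'\le\beta n/(4\Lambda)$. Each of $U$ and $U'$ thus exceeds $\beta n/(2\Lambda)$ with probability at most $e^{-\kappa n/\sigma^2}$.

For (b), we have $U'=0$. Obtain $\bar{\mathbf r}'$ by flipping each positive entry of $\bar{\mathbf r}$ independently with probability $\eta=(p_0-p)/(1-p)\in[\epsilon,\frac12]$. Then $\bar{\mathbf r}'$ corresponds to crossover probability $p_0$, and
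$$\mathbb E[\bar{\mathbf r}'\mid\bar{\mathbf r}]=(1-\eta)\bar{\mathbf r}-\eta\le(1-\eta)(\bar{\mathbf r}-\epsilon).$$
Jensen's inequality gives $\mathbb EU\le2\,\mathbb E\phi(\bar{\mathbf r}')$.

Changing one received bit changes $\phi$ by at most $2$. A function of $n$ independent variables with this property has variance at most $n$, and it exceeds its mean by more than $a$ with probability at most $e^{-a^2/(2n)}$ [20].

Since $\phi(\bar{\mathbf r}')=0$ with probability at least $\frac12$, the variance bound gives $\mathbb E\phi(\bar{\mathbf r}')\le\sqrt{2n}$. For large $n$ we therefore have $\mathbb EU\le\beta n/(2\Lambda)$. The tail bound shows that (6) fails with probability at most $e^{-\kappa n}$.

For (c), the zero witness shows that $U$ is at most twice the number of errors. Since $U'=0$ and $2\kappa\le\beta/\Lambda$, condition (6) holds. ∎

For the same codes, LP decoding with unclipped Gaussian inputs has FER at least $\exp(-O(n^\omega))$ for some $\omega<1$, because the minimum pseudoweight is sublinear [21]. Under the hypothesis of Theorem 9(a), the finite-state decoder is therefore more reliable than that LP decoder for large $n$.

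The benefit of clipping was discovered by Feldman, Koetter, and Vontobel [22], for exact LP decoding of expander codes at sufficiently high SNR. Theorem 9 obtains it at any fixed gap below the LP threshold, with linear work and registers of constant size.

## V. Conclusion

On every admissible code, a ternary projection and integer arithmetic give the error-rate guarantee of LP decoding up to an arbitrarily small channel loss, with an extra constant factor on the BSC. The average number of updates per node is bounded independently of the block length. On almost all regular codes with $3\le d_v<d_c$, constant saturation levels give exponentially small FER at a fixed gap below the LP threshold.

The bounds concern total work, and they give only a linear bound on the number of parallel iterations. The constants are large, especially in Theorem 9, and we have not simulated the decoder. It does not compute fractional LP optima, and on the AWGN channel its ML certificate refers to the quantized input. The particular rounding rules of [9], punctured codes, and unrestricted irregular graphs require further analysis.
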